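# Conditional density estimation under sparsity on an unknown neighbourhood: how large can the dimension be?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A conditional density is locally sparse at a point if, near that point, it depends on only $r$ of its $d$ variables. Existing methods take the neighbourhood to be a known cube and require $d=O(\log n)$. We let it be an unknown convex set of non-negligible probability. For independent log-concave sub-Gaussian covariates and regularity $s$, we show that accuracy $\varepsilon$ requires, and is achieved with,
$$\varepsilon^{-2-r/s}\exp\Big(\Theta\big(\min\{d,\ d^{1/3}\log^{2/3}(1/\varepsilon)\}\big)\Big)$$
observations, up to a factor $(\log d)^{2/3}$ in the exponent. There are therefore two thresholds. The sparse rate $n^{-s/(2s+r)+o(1)}$ is attainable if and only if $d=o(\log n)$. Consistency persists up to $d\approx(\log n)^3$, and no further. When the neighbourhood carries most of the mass, a polynomial-time estimator reaches the second threshold.

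## 1 Introduction

### 1.1 Motivations

We observe $n$ independent copies of $W=(X,Y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$. The target is the conditional density $f$ of $Y$ given $X$ at one point $w=(x,y)$.

Nguyen [2018] proposed to escape the curse of dimensionality through a local notion of relevance: $f$ depends on $r$ variables in a neighbourhood of $w$, and may depend on all of them elsewhere. Her algorithm CDRodeo attains the $r$-dimensional rate up to logarithms. Her neighbourhood is a prescribed cube with side of order $1/\log n$. Under a product design with bounded marginal densities, this cube typically contains no observation once $d$ is somewhat larger than $\log n/\log\log n$.

In larger dimensions, local sparsity can only be exploited on a region that carries some probability. The shape of such a region will not be known. This raises the question studied here: *what does it cost not to know the neighbourhood, and up to which dimension is local sparsity of any use?*

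### 1.2 Existing methodologies

In regression, the Rodeo of Lafferty and Wasserman [2008] allows $d=O(\log n/\log\log n)$, and the local Lasso of Bertin and Lecué [2008] allows $d\le c\log n$. For conditional densities, Nguyen, Lacour and Rivoirard [2022] obtain adaptation to the regularity on a fixed cube, under a monotonicity condition. All these procedures work inside a window on which sparsity is known to hold.

If sparsity holds everywhere, the dimension only enters through $\log d$ [Comminges and Dalalyan, 2012; Yang and Tokdar, 2015].

One could try to learn the neighbourhood first. Under the Gaussian law, learning a convex set to small constant error takes between $e^{c\sqrt d}$ and $e^{C\sqrt d\log d}$ examples, even when membership is observed [Klivans, O'Donnell and Servedio, 2008]. The same Hermite approximation underlies estimation under unknown truncation [Kontonis, Tzamos and Zampetakis, 2019]. The extremal sets are the random polytopes of Nazarov [2003]. For their geometry and for related approximation results, see De, Nadimpalli and Servedio [2024], Nadimpalli and Pascale [2025] and Nadimpalli [2026]. To our knowledge, these works do not determine the cost of estimating one value of $f$.

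### 1.3 Our strategy and contributions

We prove upper and lower bounds at every accuracy and in every dimension. They give the following minimax errors.

| Dimension | Minimax error |
|---|---|
| $d\le c\log n$ | $e^{\Theta(d)}\,n^{-s/(2s+r)}$ |
| $\log n\le d\le(\log n)^3$ | $\exp\big(-\Theta((\log n)^{3/2}/\sqrt d)\big)$, up to a factor $\log d$ in the exponent |
| $d\ge c(\log n)^3$ | bounded away from zero |

Thus $f(w)$ can be estimated in dimensions where the neighbourhood cannot be learned. The exponents are the same for Gaussian and uniform designs, and the lower bound holds even when $f$ is smooth on the whole space.

Rodeo shrinks a bandwidth until the estimator becomes stable. We shrink the design distribution instead, and only slightly: with a small probability $t$, each covariate is averaged with an independent copy. Reweighting the sample towards this law costs a factor $e^{dt^2}$.

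A fluctuation identity for random walks shows that every convex set is stable under noise at some stage of this shrinkage, with constants free of the dimension. At that stage the set has a large core, which can be described by $d^{O(1/t)}$ numbers. Balancing the two costs produces the exponent $d^{1/3}$.

Several tools are borrowed. The weights $1/f_X(X_i)$ come from Bertin, Lacour and Rivoirard [2016], and the convolution of two kernels from Goldenshluger and Lepski [2008]. Combining estimators built for pairs of models follows Cai and Low [2004] and Juditsky and Nemirovski [2020]. Discretising a product law is used in learning theory by Harms and Yoshida [2022]. Our lower bound starts from a smoothed Nazarov polytope.

### 1.4 Overview

Section 2 describes the method. Section 3 states the assumptions and results, and discusses computation. The proofs are in Section 4.

## 2 The method

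A *model* is a pair $a=(K,R)$. Here $K$ belongs to a family $\mathcal K$ of closed convex neighbourhoods of $w$, and $R\subset\{1,\dots,d\}$ has at most $r$ elements. The model is *true* if $f(u)$ depends only on $u_R$ for $u\in K$.

**Slices.** Let $\mathcal S$ consist of the sets $S\subset\{1,\dots,d\}$ that contain all response coordinates and at most $2r$ covariates. For $S\in\mathcal S$, put
$$K^S=\{z\in\mathbb R^{S^c}:(w_S,z)\in K\},\qquad \mathrm m_S(K)=\mathbb P(X_{S^c}\in K^S).$$
We write $S(R,R')$ for the union of $R$, $R'$ and the response coordinates. Given a margin $b>0$, let
$$K^-=\{u:u+[-b,b]^d\subset K\}.$$
This set is closed and convex.

**Shrunken designs.** Let $P$ be the law of $m$ of the covariates, and let $V,\tilde V$ be independent with law $P$. Fix $t\in(0,1]$ and an integer $J\ge1$. Independently draw $T_1,\dots,T_m$, each equal to $0$ with probability $1-t$ and to each of $1,\dots,J$ with probability $t/J$. For $0\le j\le J$, define
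$$Z^j_i=\begin{cases}V_i&\text{if }T_i\le j,\\ (V_i+\tilde V_i)/2&\text{if }T_i>j.\end{cases}\tag{1}$$
Let $P_j$ be the law of $Z^j$, so that $P_J=P$. Set
$$H_jg(z)=\mathbb E[g(Z^j)\mid Z^{j-1}=z].$$
From these objects we will build, for each $S$, a finite family $\mathcal G_S$ of densities on $\mathbb R^{S^c}$ (Proposition 1).

**Kernels.** Let $\underline s=\lceil s\rceil-1$. Take a bounded kernel $\kappa$ on $[-1/2,1/2]$ with integral one and vanishing moments of orders $1,\dots,\underline s$. Write $\kappa_h=h^{-1}\kappa(\cdot/h)$. For $h\le b$ and $S=S(R,R')$, define on $\mathbb R^S$
$$M_R(u)=\prod_{j\in R}\kappa_h(u_j)\prod_{j\in S\setminus R}\kappa_b(u_j),\qquad M_{RR'}=M_R+M_{R'}-M_R*M_{R'}.$$

> **Algorithm 1.**
> 1. For each unordered pair of models $a=(K,R)$, $a'=(K',R')$, possibly equal, let $S=S(R,R')$. Let $G\in\mathcal G_S$ be the density that Proposition 1 assigns to $\Omega=((K\cap K')^-)^S$. Set $Q_{aa'}(u)=M_{RR'}(u_S-w_S)\,G(u_{S^c})$.
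> 2. Split the sample into blocks. Let $\hat f_{aa'}$ be a median of the block averages of $Q_{aa'}(W_i)/f_X(X_i)$.
> 3. Output $\hat f(w)=\min_a\max_{a'}\hat f_{aa'}$.

There may be infinitely many models, but only finitely many distinct functions $Q_{aa'}$ occur. The output is therefore well defined and measurable.

## 3 Theoretical results

We fix $d_2\ge1$, $r\ge1$, $s>0$, $L>0$, $B\ge1$ and $v\in(0,1)$. Positive constants $c,C$ depend only on these parameters and may change from line to line. We assume $d_1>2r$ and put $\rho=d^{-B}$.

### 3.1 Assumptions

**Assumption 1 (Design).** *The covariates are independent, with mean zero, variance one and known log-concave densities $p_j$. They satisfy $\mathbb Ee^{qX_j}\le e^{Bq^2}$ for all real $q$. Moreover $|x_j|\le B\log d$, and $p_j\ge\rho$ on $[x_j-\rho,x_j+\rho]$.*

For Gaussian or uniform covariates and large $B$, a point $x$ drawn from the design satisfies these conditions with probability tending to one as $d\to\infty$. Sub-Gaussianity is used only for the lower bound.

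A function belongs to $\mathcal H(s,L)$ if the following holds in each coordinate: its derivatives of orders $0,\dots,\underline s$ are bounded by $L$, and the last one is $(s-\underline s)$-Hölder with constant $L$.

**Assumption 2 (Local sparsity).** *We have $f\le L$. Some model $(K,R)$ is true, and $f\in\mathcal H(s,L)$ on the interior of $K$.*

Let $\mathcal F(\mathcal K)$ be the resulting class. Outside $K$, its members are arbitrary bounded conditional densities.

If two candidate neighbourhoods share no data, they can support different values of $f(w)$ equally well. We exclude this.

**Assumption 3 (Overlap).** *Every $K\in\mathcal K$ contains the Euclidean ball of radius $\rho$ about $w$. For all $K,K'\in\mathcal K$ and $S\in\mathcal S$, we have $\mathrm m_S(K\cap K')\ge v$.*

Here are the two main examples. In both, the sets are closed, convex and contain that ball.

- For $v>1/2$, let $\mathcal K_{\rm maj}(v)$ consist of all $K$ with $\mathrm m_S(K)\ge v$ for every $S\in\mathcal S$. Assumption 3 holds with $2v-1$ in place of $v$.
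- For the Gaussian design, $x=0$ and any $v>0$, let $\mathcal K_{\rm sym}(v)$ consist of all $K$ symmetric about $w$ with $\mathbb P((X,y)\in K)\ge v$. Assumption 3 holds with $v^2$. This follows from the correlation inequality of Royen [2014], since the Gaussian mass of a section is an even log-concave function of its position, and so is largest at the centre.

For the lower bound we use a smaller family $\mathcal K_0(v)$. It consists of the closed convex sets that are symmetric about $w$, contain the unit ball about $w$, and satisfy $\mathrm m_S(K)\ge v$ for all $S$. Both examples contain it.

For $\varepsilon\le1/e$, write $\ell=\log(1/\varepsilon)$ and
$$\Lambda^-=\min\{d,\ d^{1/3}\ell^{2/3}\},\qquad \Lambda^+=\min\{d,\ d^{1/3}(\ell\log d)^{2/3}\}.$$
Since $\Lambda^+\ge d^{1/3}$, any fixed power of $d$ is at most $e^{C\Lambda^+}$.

### 3.2 The family of weights

The central result says that one small family of densities serves all convex sets of non-negligible mass.

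**Proposition 1.** *Fix $v_0,c_0\in(0,1)$ and let $b=c_0d^{-B-2}$. Let $P$, with density $p$, be the law of $m\ge1$ covariates satisfying Assumption 1. For every $\varepsilon\le1/e$ there is a finite family $\mathcal G$ of probability densities such that:*

1. *$\log|\mathcal G|\le e^{C\Lambda^+}$, and $\int G^2/p\le e^{C\Lambda^+}$ for every $G\in\mathcal G$;*
2. *for every closed convex $\Omega$ with $P(\Omega)\ge v_0$, some $G\in\mathcal G$ puts mass at most $\varepsilon$ outside $\Omega+[-b,b]^m$.*

*Here $C$ also depends on $v_0$ and $c_0$.*

### 3.3 Parameter choice

We take $v_0=v/2$, a small constant $c_0$ specified by Lemma 8, and $h=b\varepsilon^{1/s}$. If there are $N_Q$ distinct functions $Q_{aa'}$, we use $\lceil8\log(4N_Q)\rceil$ blocks of equal size. The fixed parameters are treated as known. The sets $K$ and $R$ are unknown.

### 3.4 Main results

Let $n^*(\varepsilon)$ be the least sample size for which some estimator satisfies
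$$\sup_{f\in\mathcal F(\mathcal K)}\mathbb P_f\big(|\hat f(w)-f(w)|>\varepsilon\big)\le\tfrac14.$$

**Theorem 2.** *Under Assumptions 1 and 3, for every $\varepsilon\le1/e$,*
$$n^*(\varepsilon)\le\varepsilon^{-2-r/s}\exp(C\Lambda^+).$$

**Theorem 3.** *Suppose that Assumption 1 holds and $\mathcal K\supset\mathcal K_0(v)$. There is a constant $\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$,*
$$n^*(\varepsilon)\ge c\,\varepsilon^{-2-r/s}\exp(c\Lambda^-).$$
*This remains true if $f$ is also required to lie in $\mathcal H(s,L)$ on all of $\mathbb R^d$.*

Theorem 3 applies with $v$ as close to one as we like. If $K$ were known, one could take for $G$ the design conditioned on $(K^-)^S$. The proof of Theorem 2 would then need only $Cd^C\varepsilon^{-2-r/s}$ observations. The exponential factor is thus the price of not knowing the neighbourhood.

Let $\varepsilon_n=\inf\{\varepsilon>0:n^*(\varepsilon)\le n\}$ be the minimax error, with $d$ allowed to depend on $n$.

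**Corollary 4.** *Let $\mathcal K$ be either of the two examples in Section 3.1.*

1. *If $d\le c\log n$, then $c\,e^{cd}n^{-s/(2s+r)}\le\varepsilon_n\le e^{Cd}n^{-s/(2s+r)}$.*
2. *We have $\varepsilon_n=n^{-s/(2s+r)+o(1)}$ if and only if $d=o(\log n)$.*
3. *If $n\ge2$ and $d\ge\log n$, then*
$$c\exp\Big(-C\frac{(\log n)^{3/2}}{\sqrt d}\Big)\le\varepsilon_n\le C\exp\Big(-c\frac{(\log n)^{3/2}}{\sqrt d\,\log d}\Big).$$

*In particular, $\varepsilon_n\to0$ if $d=o\big((\log n)^3/(\log\log n)^2\big)$, and only if $d=o((\log n)^3)$.*

Part 2 shows that the restriction to logarithmic dimension, familiar from Rodeo-type methods, binds every method that seeks the sparse rate on these classes. We do not close the factor $(\log\log n)^2$ at the second threshold.

### 3.5 Complexity

Algorithm 1 is not computationally efficient. For $\mathcal K_{\rm maj}(v)$ with $v>3/4$, an eigenvalue computation can replace the search over neighbourhoods.

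Put
$$\Gamma=\varepsilon^{-2}\log(d/\varepsilon),\quad t=\min\{1,(\Gamma/d)^{1/3}\},\quad k=\lceil16/(t\varepsilon^2)\rceil,\quad h=b\varepsilon^{1/(s\wedge1)}.$$
Let $N$ be a power of two in $[2d/\varepsilon^2,4d/\varepsilon^2]$.

For $S\in\mathcal S$, let $\nu$ be the density on $\mathbb R^{S^c}$ of the law $P_0$ in (1), with $J=1$. Cut each axis into $N$ intervals of equal $\nu$-mass, and take the Walsh basis of the functions constant on these intervals. Let $(e_\alpha)$ be the tensor products with at most $k$ nonconstant factors. They are orthonormal in $L^2(\nu)$, take values $\pm1$, and include $e_0=1$. There are at most $(dN)^k$ of them.

> **Algorithm 2.**
> 1. For each $S\in\mathcal S$, form the symmetric matrix
> $$(\hat{\mathbf A}_S)_{\alpha\beta}=\frac1n\sum_{i=1}^n\frac{(e_\alpha e_\beta\nu)(X_{i,S^c})\ \mathbf 1\{\|W_{i,S}-w_S\|_\infty\le h\}}{(2h)^{|S|}f_X(X_i)}.$$
> 2. Diagonalise it. Give each eigenvalue the weight $\langle\phi,e_0\rangle^2$, where $\phi$ is its unit eigenvector. Let $\hat\theta_S$ be a weighted median of the eigenvalues.
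> 3. Output $\min_R\max_{R'}\hat\theta_{S(R,R')}$.

**Theorem 5.** *Suppose that Assumption 1 holds and $f\in\mathcal F(\mathcal K_{\rm maj}(v))$ with $v>3/4$. Let $\varepsilon\le1/e$ and*
$$n\ge n_0:=\exp\big(C(\Gamma+d^{1/3}\Gamma^{2/3})\big).$$
*Then Algorithm 2 has error at most $C\varepsilon$ with probability at least $1-n_0/n$. It forms and diagonalises at most $n$ matrices, each of order at most $n$.*

Counting evaluations of the known univariate densities and quantiles as unit operations, the running time is polynomial in $n$. With $\varepsilon$ decreasing slowly, the algorithm is consistent whenever $d=o((\log n)^3/(\log\log n)^2)$.

## 4 Proofs

### 4.1 Outlines of the proofs

Lemma 6 shows that $H_j\mathbf 1_\Omega\le1/2$ outside a convex set $\Omega$. Lemma 7 implies that, for some $j$, this function is at least $3/4$ on a set of constant mass. Since $H_j$ damps high-order interactions exponentially, this level set has a short approximate description. That gives Proposition 1. Theorem 2 then follows from a union bound.

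For Theorem 3, we raise $f$ slightly on a random convex set and lower it outside. The two changes cancel on average, except on a region that the sample is too small to explore.

For Theorem 5, a function concentrated on $\Omega$ provides an approximate eigenvector with eigenvalue $f(w)$.

### 4.2 Intermediate results

Under a product law, write $g=\sum_Ig_I$ for the orthogonal Hoeffding decomposition. The component $g_I$ depends only on the coordinates in $I$ and has mean zero in each of them.

**Lemma 6 (Shrunken designs).** *In the construction (1):*

1. *$\int(dP_j/dP)^2\,dP\le e^{mt^2}$.*
2. *The operator $H_j:L^2(P_j)\to L^2(P_{j-1})$ satisfies $(H_jg)_I=H_j(g_I)$ and*
$$\|H_jg_I\|^2\le\Big(1-\frac t{4J}\Big)^{|I|}\|g_I\|^2.$$
3. *If $\Omega$ is closed and convex, then $P_j(\Omega)\ge P(\Omega)^2$. Moreover $H_j\mathbf 1_\Omega\le1/2$ outside $\Omega$, $P_{j-1}$-almost everywhere.*

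**Lemma 7 (Few exits).** *For every closed convex $\Omega\subset\mathbb R^m$,*
$$\sum_{j=1}^J\mathbb P(Z^{j-1}\in\Omega,\ Z^j\notin\Omega)\le2\sqrt J.$$

This bound does not depend on $m$, $t$ or the marginal laws. It plays the role, for all convex sets, that the noise stability theorem of Peres [2004] plays for half-spaces.

**Lemma 8 (Margin).** *Let $K$ be closed and convex and contain the ball of radius $\rho$ about $w$. If $b=c_0d^{-B-2}$ with $c_0<1$, then $\mathrm m_S(K^-)\ge\mathrm m_S(K)-Cc_0$ for every $S\in\mathcal S$. Here $C$ does not depend on $c_0$.*

**Lemma 9 (Pair kernel).** *The kernel $M_{RR'}$ is supported in $[-b,b]^S$. It satisfies $\|M_{RR'}\|_1\le C$ and $\|M_{RR'}\|_2^2\le C(b/h)^rb^{-|S|}$. If $g\in\mathcal H(s,L)$ on $w_S+[-b,b]^S$ depends only on the coordinates in $R$, then*
$$\Big|\int M_{RR'}(u)\,g(w_S+u)\,du-g(w_S)\Big|\le Ch^s.$$

We also use three classical facts.

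- **(F1)** A log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ everywhere, and at least $1/8$ at zero [Lovász and Vempala, 2007, Lemma 5.5]. Its modes therefore lie in $[-8,8]$.
- **(F2)** Suppose the law of $(\xi_1,\dots,\xi_i)$ is invariant under permutations and sign changes. Then all partial sums are nonnegative with probability at least $4^{-i}\binom{2i}i\ge1/(2\sqrt i)$. Without ties, the first bound is an identity of Sparre Andersen [1949, 1953]. Adding vanishing independent Gaussian noise gives the general case.
- **(F3)** A vector $Z$ of $m$ covariates satisfies $\mathbb P(\big||Z|-\sqrt m\big|>q)\le2e^{-cq^2}$ [Vershynin, 2018, Theorem 3.1.1].

### 4.3 Proofs of the main results

#### 4.3.1 Proof of Proposition 1

**Case 1: $\ell\log d<d$.** Put
$$t=\Big(\frac{\ell\log d}d\Big)^{1/3},\quad v_1=\frac{v_0^2}4,\quad J=\Big\lceil\frac{256}{v_1^2}\Big\rceil,\quad \delta=\frac{\sqrt{\varepsilon v_1}}{32},\quad k=\Big\lceil\frac{8J}t\log\frac1\delta\Big\rceil.$$

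*The family.* Let $A=\sqrt{2d/v_0}$. Partition $\mathbb R$ into the complement of $[-A,A]$ and intervals of length at most $b$. This takes $N\le Cd^C$ pieces. Their products are called cells.

Let $E_j\subset L^2(P_j)$ be the space of functions that are constant on cells and whose Hoeffding components vanish for $|I|>k$. Then
$$\dim E_j\le\sum_{i\le k}\binom mi(N-1)^i\le(dN)^k.$$
Choose a $\delta$-net of its unit ball with at most $(3/\delta)^{\dim E_j}$ elements.

For each $1\le j\le J$ and each $g$ in this net, let $A_{j,g}=\{H_jg\ge5/8\}$. If $P_{j-1}(A_{j,g})\ge v_1/4$, include the density of $P_{j-1}(\cdot\mid A_{j,g})$ in $\mathcal G$.

We have $k\log(dN)\le C\ell\log d/t=C\Lambda^+$ and $dt^2=\Lambda^+$. Property 1 follows from this and Lemma 6(1).

*The approximation.* Let $P(\Omega)\ge v_0$ and set $\Omega_0=\Omega\cap[-A,A]^m$. Chebyshev's inequality gives $P(\Omega_0)\ge v_0/2$. By Lemma 6(3), $P_j(\Omega_0)\ge v_1$ for every $j$.

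By Lemma 7, some $j$ satisfies
$$\int_{\Omega_0}(1-H_j\mathbf 1_{\Omega_0})\,dP_{j-1}\le\frac2{\sqrt J}\le\frac{v_1}8.$$
Markov's inequality then gives $P_{j-1}(H_j\mathbf 1_{\Omega_0}\ge3/4)\ge v_1/2$.

Let $\Omega_1$ be the union of the cells that meet $\Omega_0$, and let $\Omega^+=\Omega+[-b,b]^m$. Then $\Omega_0\subset\Omega_1\subset\Omega^+$, and $\Omega^+$ is closed and convex. Hence $F=H_j\mathbf 1_{\Omega_1}$ satisfies
$$P_{j-1}(F\ge3/4)\ge v_1/2,\qquad F\le1/2\ \text{ a.e. outside }\Omega^+.\tag{2}$$

The components of $\mathbf 1_{\Omega_1}$ with $|I|\le k$ sum to an element of the unit ball of $E_j$. By Lemma 6(2), the image under $H_j$ of the remaining components has norm at most $(1-t/(4J))^{k/2}\le\delta$. So some $g$ in the net satisfies $\|F-H_jg\|\le2\delta$, and
$$P_{j-1}(|F-H_jg|\ge1/8)\le256\delta^2=\varepsilon v_1/4.$$
Together with (2), this yields
$$P_{j-1}(A_{j,g})\ge v_1/4,\qquad P_{j-1}(A_{j,g}\setminus\Omega^+)\le\varepsilon v_1/4.$$
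This proves property 2.

**Case 2: $\ell\log d\ge d$.** Here $\Lambda^+=d$. Let $\mathbb B$ be the centred ball of radius $2\sqrt{m/v_0}$. Its volume is at most $e^{Cd}$, and $P(\mathbb B^c)\le v_0/4$. For $C'$ large, the convex set
$$\Omega_0=\Omega\cap\mathbb B\cap\{p\ge e^{-C'd}\}$$
has mass at least $v_0/2$. By (F1), its volume is also at least $v_0/2$.

The function $z\mapsto\operatorname{vol}(\Omega_0\cap(2z-\Omega_0))$ vanishes outside $\Omega_0$ and has integral $2^{-m}\operatorname{vol}(\Omega_0)^2$. Therefore $\Omega_0$ contains a set $z_0+E$, where $E$ is convex, symmetric and has volume at least $2^{-m-1}v_0$. The set $E$ contains a centred ball of radius $e^{-Cd}$. Otherwise it would lie in a slab of $2\mathbb B$ whose volume is too small.

In the norm defined by $E$, take a $1/8$-net of $z_0+E/2$ with at most $9^m$ points. Round these points to a fixed cubic lattice of mesh $e^{-C''d}$, with $C''$ so large that each point moves by at most $1/8$ in this norm. Their convex hull $\mathcal P$ satisfies
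$$\mathcal P\subset z_0+E\subset\Omega_0,\qquad z_0+E/2\subset\mathcal P+\overline E/4.$$
Comparing support functions gives $z_0+E/4\subset\mathcal P$. Hence $P(\mathcal P)\ge e^{-Cd}$.

Let $\mathcal G$ consist of the densities of $P(\cdot\mid\mathcal P)$, over all polytopes of at least this mass with at most $9^m$ vertices, all lattice points of $\mathbb B$. Then $\log|\mathcal G|\le C9^dd^2$ and $\int G^2/p=1/P(\mathcal P)\le e^{Cd}$. Property 2 holds with no mass outside $\Omega$. ∎

#### 4.3.2 Proof of Theorem 2

Choose $c_0$ so that the loss in Lemma 8 is at most $v/2$. Every set $\Omega$ in Algorithm 1 then has mass at least $v/2$, so Proposition 1 applies.

*Deviations.* For $Q=Q_{aa'}$, the variable $Q(W)/f_X(X)$ has mean $\int Qf$. Its second moment is at most
$$L\rho^{-2r}\|M_{RR'}\|_2^2\int G^2/p\le\varepsilon^{-r/s}e^{C\Lambda^+}=:\sigma^2.$$
An average over a block of size $\lceil4\sigma^2/\varepsilon^2\rceil$ is within $\varepsilon$ of its mean with probability at least $3/4$. By Hoeffding's inequality, a median of $\lceil8\log(4N_Q)\rceil$ such averages fails with probability at most $1/(4N_Q)$. Thus, with probability at least $3/4$,
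$$\Big|\hat f_{aa'}-\int Q_{aa'}f\Big|\le\varepsilon\quad\text{for all }a,a'.\tag{3}$$
Since $\log N_Q\le e^{C\Lambda^+}$, the total sample size is at most $\varepsilon^{-2-r/s}e^{C\Lambda^+}$.

*Bias.* Let $a^*=(K,R)$ be the model in Assumption 2, and let $a'$ be any model. Suppose $z\in\Omega+[-b,b]^{S^c}$. Then $(u_S,z)\in K$ for every $u_S\in w_S+[-b,b]^S$. By Lemma 9,
$$\Big|\int M_{RR'}(u_S-w_S)f(u_S,z)\,du_S-f(w)\Big|\le Ch^s\le C\varepsilon.$$
For other $z$ the left side is at most $C$, and these $z$ have $G$-mass at most $\varepsilon$. On the event (3), it follows that $|\hat f_{a^*a'}-f(w)|\le C\varepsilon$ for every $a'$.

*Conclusion.* By the symmetry $\hat f_{aa'}=\hat f_{a'a}$,
$$f(w)-C\varepsilon\le\min_a\hat f_{aa^*}\le\hat f(w)\le\max_{a'}\hat f_{a^*a'}\le f(w)+C\varepsilon.$$
Replacing $\varepsilon$ by $\varepsilon/C$ changes only the constants. ∎

#### 4.3.3 Proof of Theorem 3

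**The perturbations.** Let $R$ consist of the first response coordinate and the first $r-1$ covariates. Write $z\in\mathbb R^m$ for the other $m=d_1-r+1$ covariates. Let $x'$ and $Z\sim P$ be the corresponding parts of $x$ and $X$.

Choose a smooth product density $f_0\in\mathcal H(s,L/2)$ on $\mathbb R^{d_2}$ whose factors are constant and positive on the intervals $[y_j-1,y_j+1]$. A sufficiently spread-out density will do. We view $f_0$ as a conditional density that does not depend on the covariates. It belongs to the class.

Let $\psi$ be smooth and supported in $[-1,1]$, with $|\psi|\le1$, $\psi(0)=1$ and $\int\psi=0$. For $h\le1$, $0<\alpha\le1/2$ and a function $D$ with $|D|\le2$, define
$$f_D=f_0\cdot\big(1+\alpha\Psi(u_R)D(z)\big),\qquad \Psi(u_R)=\prod_{j\in R}\psi\Big(\frac{u_j-w_j}h\Big).$$
This is a conditional density, because $\int\psi=0$.

Suppose that $D$ is random, with independent copy $D'$. The $\chi^2$ divergence of the resulting mixture of sample laws from the sample law under $f_0$ satisfies
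$$1+\chi^2=\mathbb E\big(1+\alpha^2\,\mathbb E_{f_0}[\Psi^2]\,\langle D,D'\rangle_P\big)^n\le\mathbb E\exp\big(\tilde n\langle D,D'\rangle_P\big),\tag{4}$$
where $\tilde n=n\alpha^2\mathbb E_{f_0}[\Psi^2]\le Cn\alpha^2h^r$.

For $d$ below any fixed constant $d_0$, take $D\equiv1$, $\alpha=3\varepsilon/f_0(y)$ and $h=(C\alpha)^{1/s}$. The two-point argument gives $n^*(\varepsilon)\ge c\varepsilon^{-2-r/s}$, as required. We may therefore assume that $d$ is large.

**Parameters.** Set
$$\tau=c_1\min\{d,\ell\},\qquad\lambda=(\tau\sqrt m)^{1/3}.$$
We choose $c_1$ small, then $d_0$ large and $\varepsilon_0$ small. The constants $A,c_2,C_1,C_2$ below do not depend on $c_1$. We may assume $\tau\ge1$ and $m\ge d/2$, so that
$$\lambda\ge m^{1/6},\qquad\lambda^2\ge c\Lambda^-,\qquad\frac\tau{\lambda^2}=\frac\lambda{\sqrt m}\le(2c_1)^{1/3}.\tag{5}$$

Let $\Pi$ be the orthogonal projection onto $(x')^\perp$. By (F3) and the sub-Gaussianity of linear forms, there is a constant $A$ such that the shell
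$$\mathcal Z=\big\{z:\big||\Pi z|-\sqrt m\big|\le\zeta\sqrt m\big\},\qquad\zeta=A\lambda/\sqrt m,$$
satisfies $P(\mathcal Z^c)\le e^{-\lambda^2}$. We take $c_1$ small enough that $\zeta\le1/3$ and $\lambda^2\le m/16$.

**One random direction.** For $\xi\sim N(0,I_m)$, put
$$U=\frac{\Pi\xi}{(1+\zeta)\sqrt m}\ \mathbf 1\{|\xi|\le2\sqrt m,\ \|\Pi\xi\|_\infty\le4\lambda\}.$$
The indicator vanishes with probability at most $e^{-m/2}+2me^{-8\lambda^2}\le e^{-7\lambda^2}$. We always have $|U|\le2$, $\|U\|_\infty\le4\lambda/\sqrt m$ and $\langle U,x'\rangle=0$. Define
$$e_U(z)=2e^{-2\lambda^2}\cosh(2\lambda\langle U,z\rangle),\qquad q(U)=\int\min(1,e_U)\,dP.$$

Let $\bar\Phi$ be the standard Gaussian tail function. For $z\in\mathcal Z$, the variable $\langle U,z\rangle$ is, before truncation, a centred Gaussian with standard deviation in $[(1+3\zeta)^{-1},1]$. Completing the square gives $\mathbb E\min(1,e^{2\lambda(\xi_1-\lambda)})=2\bar\Phi(\lambda)$. Since $e_U(z)$ increases with $|\langle U,z\rangle|$,
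$$\mathbb Eq(U)\le4\bar\Phi(\lambda)+e^{-\lambda^2}\le5\bar\Phi(\lambda).\tag{6}$$
For every value of $U$, sub-Gaussianity gives
$$q(U)\le P(|\langle U,Z\rangle|\ge\lambda/2)+2e^{-\lambda^2}\le4e^{-c_2\lambda^2},\tag{7}$$
for a constant $c_2\in(0,1]$. Finally, for $z\in\mathcal Z$, Mills' ratio and the identity $\lambda^2\zeta=A\tau$ give
$$\mathbb P(\langle U,z\rangle\ge\lambda)\ge\bar\Phi(\lambda(1+3\zeta))-e^{-7\lambda^2}\ge c\,\bar\Phi(\lambda)e^{-5A\tau}.\tag{8}$$

**The random neighbourhood.** Take independent copies $U_1,\dots,U_N$ of $U$, where
$$N=\Big\lfloor\frac{(1-v)e^{-\tau}}{200\,\bar\Phi(\lambda)}\Big\rfloor.$$
By (5), the quantity inside the floor is at least $2$. Put $\Sigma=\sum_{i\le N}e_{U_i}$. Let $K$ be the set of points with $\Sigma(z)\le1/2$ whose response part lies in $y+[-1,1]^{d_2}$.

The set $K$ is closed, convex and symmetric about $w$. It contains the unit ball about $w$, since there $\Sigma\le2Ne^{-2\lambda^2+4\lambda}\le1/2$.

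By (6),
$$\mathbb E\,P(\Sigma>e^{-\tau}/2)\le2e^\tau N\cdot5\bar\Phi(\lambda)\le(1-v)/20.$$
So, with probability at least $9/10$, we have $P(\Sigma>e^{-\tau}/2)\le(1-v)/2$. Also $P(\|Z\|_\infty>B\log d)\le(1-v)/2$ for large $d$.

Suppose $\|z\|_\infty\le B\log d$, and replace at most $2r$ coordinates of $z$ by those of $x'$. This multiplies $\Sigma(z)$ by at most
$$\exp\big(32rB\lambda^2\log d/\sqrt m\big)=\exp\big(32rB\tau\log d/\lambda\big)\le e^\tau.$$
Hence all slices of $K$ have mass at least $v$ on the event above, and
$$\mathbb P(K\in\mathcal K_0(v))\ge9/10.\tag{9}$$

**Cancelling the mean.** Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $\mu(z)=\mathbb E\,\vartheta(\Sigma(z))$.

If $\langle U_i,z\rangle\ge\lambda$ for some $i$, then $\Sigma(z)\ge1$. By (8) and the choice of $N$, there is a constant $C_1>0$ such that
$$\mu\ge\eta:=e^{-C_1\tau}\quad\text{on }\mathcal Z.$$
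Choose a smooth $\omega:[0,\infty)\to[0,2]$ with $\omega(q)=1/q$ for $q\ge1$. Define
$$D(z)=\eta-\vartheta(\Sigma(z))\,\omega(\mu(z)/\eta).$$
Then $|D|\le2$, $D=\eta$ on $K$, and $\mathbb ED(z)=0$ for $z\in\mathcal Z$.

**Membership in the class.** On $K$, the function $f_D$ depends only on $u_R$. Choose $\alpha=3\varepsilon/(\eta f_0(y))$, so that
$$f_D(w)-f_0(y)=3\varepsilon.$$

We have $|\partial_j^i\Sigma|\le(8\lambda^2/\sqrt m)^i\Sigma\le(8\tau)^i\Sigma$, and the derivatives of $\vartheta$ vanish where $\Sigma\ge1$. For $i\le\underline s+1$, the derivatives $\partial_j^i\vartheta(\Sigma)$ and $\partial_j^i\mu$ are therefore bounded by $C\tau^i$. Consequently $|\partial_j^iD|\le e^{C_2\tau}$ everywhere.

For small $c_1$, we have $\alpha e^{C_2\tau}\le C\sqrt\varepsilon$. Take $h=(C\alpha)^{1/s}$ with $C$ large. For small $\varepsilon_0$, it follows that $h\le1$ and $f_D\in\mathcal H(s,L)$ on $\mathbb R^d$. So $f_D$ belongs to the class on the event in (9).

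**Indistinguishability.** Fix $D'$ and consider $\langle D,D'\rangle_P$ as a function of $U_1,\dots,U_N$. Its mean is at most $4P(\mathcal Z^c)\le4e^{-\lambda^2}$.

Since $\vartheta$ is bounded and Lipschitz, replacing $U_i$ by $U_i'$ changes this function by at most $C(q(U_i)+q(U_i'))$. Its Doob martingale differences thus satisfy $|\Xi_i|\le C(q(U_i)+\mathbb Eq(U))$. By (6) and (7),
$$|\Xi_i|\le Ce^{-c_2\lambda^2},\qquad\mathbb E[\Xi_i^2\mid U_1,\dots,U_{i-1}]\le Ce^{-c_2\lambda^2}\bar\Phi(\lambda).$$

Suppose $\tilde n\le e^{c_2\lambda^2/4}$. Then $|\tilde n\Xi_i|\le1$. Apply $e^q\le1+q+q^2$, valid for $|q|\le1$, to each difference in turn. Since $N\bar\Phi(\lambda)\le1$, (4) gives
$$1+\chi^2\le\exp\big(4\tilde ne^{-\lambda^2}+C\tilde n^2e^{-c_2\lambda^2}\big)\le1.1$$
for large $d$. The total variation distance is then below $0.2$.

Now suppose that an estimator has accuracy $\varepsilon$ with confidence $3/4$ on the class. The event $|\hat f(w)-f_0(y)|\le\varepsilon$ has probability at least $0.75$ under $f_0$. By (9), it has probability at most $0.35$ under the mixture. This is a contradiction. Hence any such estimator requires
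$$e^{c_2\lambda^2/4}<\tilde n\le Cn\,\varepsilon^{2+r/s}e^{C_1(2+r/s)\tau}.$$
By (5), $C_1(2+r/s)\tau\le c_2\lambda^2/8$ for small $c_1$. Since $\lambda^2\ge c\Lambda^-$, the theorem follows. ∎

#### 4.3.4 Proof of Corollary 4

*Part 1.* The upper bound follows from $\Lambda^+\le d$, or trivially from $f\le L$ when the stated bound is of constant order. For the lower bound, let $\varepsilon$ be attainable with $n$ observations. If $\varepsilon\le\min\{\varepsilon_0,e^{-d}\}$, apply Theorem 3 with $\Lambda^-=d$. Otherwise $\varepsilon\ge ce^{-d}$, which exceeds the claimed bound when $d\le c\log n$.

*Part 2.* Sufficiency follows from part 1. Suppose that $d/\log n$ is bounded below along a subsequence, and that an accuracy $n^{-s/(2s+r)+o(1)}$ is attainable. Then $\Lambda^-/\log n$ is bounded below. Theorem 3 gives $n\ge n^{1+c'+o(1)}$ for some $c'>0$, which is impossible.

*Part 3.* For the upper bound, take $\ell=c(\log n)^{3/2}/(\sqrt d\log d)$ in Theorem 2. If this is less than one, the bound is trivial.

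Conversely, Theorem 3 shows that an attainable $\varepsilon\le\varepsilon_0$ satisfies $\ell\le C\log n$ and $\Lambda^-\le C\log n$. Whichever term attains the minimum in $\Lambda^-$, these inequalities imply $\ell\le C(\log n)^{3/2}/\sqrt d$.

For the last assertion, sufficiency is Theorem 2 with $\varepsilon$ fixed, and necessity is part 3. ∎

#### 4.3.5 Proof of Theorem 5

Let $F_S(z)$ be the average of $f(u_S,z)$ over $u_S\in w_S+[-h,h]^S$. The matrix $\mathbf A_S=\mathbb E\hat{\mathbf A}_S$ has entries $\int e_\alpha e_\beta F_S\,\nu$. It represents multiplication by $F_S$ followed by projection onto the span of the $e_\alpha$.

By Lemma 6(1), the Frobenius norm satisfies
$$\mathbb E\|\hat{\mathbf A}_S-\mathbf A_S\|_F^2\le(dN)^{2k}L\rho^{-2r}(2h)^{-|S|}e^{dt^2}/n.$$
Moreover $k\log(dN)+dt^2\le C(\Gamma+d^{1/3}\Gamma^{2/3})$. By Markov's inequality, with probability at least $1-n_0/n$, all these Frobenius norms are at most $\varepsilon$. The same estimate bounds the number and order of the matrices by $n_0$. We work on this event.

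*An approximate eigenvector.* Let $(K,R)$ be the model in Assumption 2, let $S\supset R$, and set $\Omega=(K^-)^S$. For small $c_0$, Lemma 8 gives $P(\Omega)\ge v':=(v+3/4)/2>3/4$. On $\Omega$ we have $|F_S-f(w)|\le C\varepsilon$. Define
$$g_0=(2H_1\mathbf 1_\Omega-1)_+.$$
This function takes values in $[0,1]$ and vanishes outside $\Omega$, by Lemma 6(3). Its mean $\gamma=\int g_0\nu$ is at least $2v'-1>1/2$.

Write $\operatorname{Inf}(g)=\sum_I|I|\,\|g_I\|^2=\sum_i\mathbb E\operatorname{Var}_i(g)$, where $\operatorname{Var}_i$ is the variance in coordinate $i$ alone. Lemma 6(2) gives
$$\operatorname{Inf}(H_1\mathbf 1_\Omega)\le\max_{i\ge0}\,i(1-t/4)^i\le4/t.$$
The map $q\mapsto(2q-1)_+$ is $2$-Lipschitz, so $\operatorname{Inf}(g_0)\le16/t$.

Let $g_1$ be the average of $g_0$ on each product of the intervals from Section 3.5. This averaging contracts every Hoeffding component, so $\operatorname{Inf}(g_1)\le16/t$. Draw $Z\sim\nu$, and redraw it within its cell to obtain $Z'$. Then
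$$\int_{\Omega^c}g_1^2\,\nu\le\mathbb P(Z\notin\Omega,\ Z'\in\Omega)\le2d/N\le\varepsilon^2.$$
For the middle inequality, pass from $Z$ to $Z'$ one coordinate at a time. Each line meets $\Omega$ in an interval, so at each step membership can change in at most two of the $N$ equally likely pieces.

Let $g$ be the projection of $g_1$ onto the span of the $e_\alpha$. Then $\|g-g_1\|^2\le16/(tk)\le\varepsilon^2$, and so
$$\|g\mathbf 1_{\Omega^c}\|\le2\varepsilon,\qquad\langle g,e_0\rangle=\gamma,\qquad\|g\|^2\le\|g_0\|^2\le\gamma.$$
It follows that
$$\|(\hat{\mathbf A}_S-f(w))g\|\le\varepsilon+\|(F_S-f(w))g\|\le C\varepsilon.$$

*The median.* Let $\mathbf E$ be the spectral projection of $\hat{\mathbf A}_S$ onto $[f(w)-A\varepsilon,f(w)+A\varepsilon]$. The last display gives $\|g-\mathbf Eg\|\le C/A$. Therefore
$$\gamma=\langle g,e_0\rangle\le\sqrt\gamma\,\|\mathbf Ee_0\|+C/A.$$
For a large constant $A$, this forces $\|\mathbf Ee_0\|^2>1/2$. Every weighted median then lies in that interval.

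Thus $|\hat\theta_S-f(w)|\le A\varepsilon$ whenever $S\supset R$. The min–max argument of Section 4.3.2 completes the proof. ∎

### 4.4 Proofs of the lemmas

We first record a symmetry of (1). The increment $\Delta_j=Z^j-Z^{j-1}$ has coordinates $\mathbf 1\{T_i=j\}(V_i-\tilde V_i)/2$.

Fix $j$. For $j'>j$, exchanging $V_i$ and $\tilde V_i$ at all coordinates with $T_i=j'$ changes the sign of $\Delta_{j'}$ alone. Permuting the values $j+1,\dots,J$ of the $T_i$ permutes the later increments. Both operations preserve the joint law and leave $Z^0,\dots,Z^j$ unchanged. Hence:

> **(S)** Given $Z^0,\dots,Z^j$, the law of $(\Delta_{j+1},\dots,\Delta_J)$ is invariant under permutations and sign changes.

#### 4.4.1 Proof of Lemma 6

*Part 1.* Consider one coordinate, with density $p$. By log-concavity and the Cauchy–Schwarz inequality, the density of the midpoint satisfies
$$\bar p(z)=2\int p(z+u)p(z-u)\,du\le2p(z)\int\sqrt{p(z+u)p(z-u)}\,du\le2p(z).$$
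The corresponding marginal of $P_j$ is $(1-t')p+t'\bar p$ for some $t'\le t$. Its ratio to $p$ lies in $[1-t,1+t]$ and has mean one. Its second moment is therefore at most $1+t^2$. Multiply over the coordinates.

*Part 2.* The operator $H_j$ is a tensor product of univariate operators, each preserving constants and means. It suffices to treat $m=1$.

By exchangeability,
$$\mathbb E[g(V)\mid V+\tilde V]=\mathbb E\big[(g(V)+g(\tilde V))/2\mid V+\tilde V\big].$$
This variable has variance at most $\frac12\operatorname{Var}g(V)$, which is the simplest case of the inequality of Dembo, Kagan and Shepp [2001]. Conditioning also on $T$, and keeping only the event $T=j$, gives
$$\mathbb E\operatorname{Var}(g(Z^j)\mid Z^{j-1})\ge\frac tJ\,\mathbb E\operatorname{Var}(g(V)\mid V+\tilde V)\ge\frac t{2J}\operatorname{Var}g(V)\ge\frac t{4J}\operatorname{Var}g(Z^j).$$
The last step uses that the density of $Z^j$ is at most $2p$. The law of total variance gives the claim.

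*Part 3.* Let $V'$ be obtained from $V$ by replacing $V_i$ with $\tilde V_i$ whenever $T_i>j$. Then $Z^j=(V+V')/2$. Given $T$ and the unchanged coordinates, $V$ and $V'$ are independent and identically distributed. Convexity and Jensen's inequality give
$$P_j(\Omega)\ge\mathbb P(V\in\Omega,\ V'\in\Omega)\ge P(\Omega)^2.$$
If $z\notin\Omega$, at most one of the points $z\pm\Delta$ lies in $\Omega$. By (S), $H_j\mathbf 1_\Omega(z)\le1/2$. ∎

#### 4.4.2 Proof of Lemma 7

Let $\mathcal E_j=\{Z^{j-1}\in\Omega,\ Z^j\notin\Omega\}$. On this event, let $e$ be the vector from the nearest point of $\Omega$ to $Z^j$. The half-space
$$\{z:\langle e,z-Z^j\rangle\ge0\}$$
does not meet $\Omega$.

Condition on $Z^0,\dots,Z^j$. By (S), fact (F2) applies to $\langle e,\Delta_{j+1}\rangle,\dots,\langle e,\Delta_J\rangle$. So the path stays in that half-space until time $J$ with conditional probability at least $1/(2\sqrt J)$. This is also true, trivially, when $j=J$. Therefore
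$$\mathbb P\big(\mathcal E_j\cap\{Z^j,\dots,Z^J\notin\Omega\}\big)\ge\frac{\mathbb P(\mathcal E_j)}{2\sqrt J}.$$
The event on the left says that the last visit to $\Omega$ occurs at time $j-1$. These events are disjoint, so summing over $j$ proves the lemma. ∎

#### 4.4.3 Proof of Lemma 8

Put $\alpha=b\sqrt d/\rho=c_0d^{-3/2}$. Since $K$ is convex and contains the ball of radius $\rho$ about $w$, we have $(1-\alpha)K+\alpha w\subset K^-$. Hence
$$(1-\alpha)K^S+\alpha x_{S^c}\subset(K^-)^S.$$
It remains to bound the total variation distance between the laws of $X$ and $(1-\alpha)X+\alpha x$.

Let $z_j$ be a mode of $p_j$. By unimodality, the density of $z_j+(1-\alpha)(X_j-z_j)$ is at most $p_j/(1-\alpha)$. Its distance from $p_j$ is therefore at most $\alpha$. This density is unimodal and bounded by $2$. Translating it by $\alpha(x_j-z_j)$ thus adds at most $2\alpha|x_j-z_j|$ to the distance.

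By (F1) and Assumption 1, the sum over the coordinates is at most $C\alpha d\log d\le Cc_0$. ∎

#### 4.4.4 Proof of Lemma 9

The support and norm bounds follow from scaling and Young's inequality. For $u\in w_S+[-b/2,b/2]^S$, put
$$\beta(u)=\int M_R(u')\,g(u+u')\,du'-g(u).$$
Apply Taylor's formula to the coordinates of $R$ one at a time. The vanishing moments of $\kappa$ give $|\beta(u)|\le Ch^s$. The error in the lemma equals
$$\beta(w_S)-\int M_{R'}(u)\,\beta(w_S+u)\,du,$$
which is at most $Ch^s$ in absolute value. ∎
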